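\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\def\real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cQ{\mathcal{Q}}
\def\hA{\widehat{A}}
\def\hL{\widehat{L}}
\def\hZ{\widehat{Z}}
\def\hU{\widehat{U}}
\def\hV{\widehat{V}}
\def\eps{\varepsilon}
\def\bm{\bar m}
\def\Hd{H^{\mathrm d}}
\def\Hs{H^{\mathrm s}}
\def\supp{\mathrm{Supp}}
\def\sgn{\mathrm{Sign}}
\def\thr{\mathrm{Thr}}

\title{Near-Minimax Observation Time for Learning the Dependence Graph of Time Series with Latent Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the recovery of the sparse drift matrix among $p$ observed coordinates of a linear stochastic system whose other coordinates are latent. We give a polynomial-time estimator that attains entrywise error $\eps$, and recovers the signed support when all nonzero entries exceed $\eps$, from a horizon of order $\varphi(\log p+\ell^2p)/\eps^2+s\log p/\eps$. Here $s$ is the degree, $\ell$ is the leverage of the latent loadings, and $\varphi\le\log(2+s+\ell/\eps^2)$. The horizon stated by Jalali and Sanghavi is of order $(s^3+s/\eps^2)\log p$, under an irrepresentability condition and two further incoherence conditions that we do not need. We also prove lower bounds. For $\ell\le p^{-1/2}$ and $s\le p^{1/3}$, they determine the minimax horizon in continuous time within a factor $\log s$, and within a constant for bounded degree, including a logarithmic factor caused by feedback through the latent series. For leverage polynomially above $p^{-1/2}$, weak edges provably require a horizon polynomial in $p$ times the usual one.
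\end{abstract}

\section{Introduction}

In many applications of linear stochastic systems, the object of interest is the graph of direct interactions among the measured variables. Unmeasured variables obscure this graph. A least-squares fit attributes their influence to the measured ones, and reports edges that do not exist however long the system is observed.

Jalali and Sanghavi \cite{JS} posed this problem in high dimensions. They noted that the population regression matrix is the sparse drift plus a low-rank matrix, and proposed to separate the two by convex optimization. With $p$ observed series, degree $s$ and zero initial state, their theorem states that entrywise accuracy $\eps$ is reached from a horizon of order
\begin{equation}\label{eq:old}
\theta^{-2}\left(s^3+s/\eps^2\right)\log p .
\end{equation}
It assumes an irrepresentability condition with margin $\theta$, and left, right and joint incoherence of the low-rank matrix. Their simulations suggested that $s^2$ should replace $s^3$.

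We use the order of events in time, which a single regression discards. Correlating the residuals of a rough fit with their own recent past gives a correction whose bias is \emph{quadratic} in the latent loadings. The leading bias is also a low-rank matrix with the column space of the loadings on \emph{both} sides. As a result we need only left incoherence, and no irrepresentability. Under the incoherence conditions of \cite{JS} with $\mu r\le\sqrt p$, where $r$ is the number of latent series and $\mu$ the incoherence parameter, our horizon is at most of order
\[
\left(s^2+\log(2+s+\mu r)/\eps^2\right)\log p .
\]
The initial state enters only through a logarithm. We assume a bound on the norm of the system matrix, in place of the lower bound on the stationary covariance in \cite{JS}.

Our lower bounds show that the horizon is close to minimax. They also show that the theorem of \cite{JS} needs correction. Its bound for the low-rank part cannot hold at a logarithmic horizon, and for large $\mu r$ no estimator of the sparse part has a horizon as short as \eqref{eq:old}. We therefore treat \eqref{eq:old} as a benchmark and use no result of \cite{JS} in our proofs.

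Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setting} gives the model, the main idea and the algorithm. Section~\ref{sec:main} states the results. Section~\ref{sec:proof} proves the upper bound, and the appendices prove the lemmas and the lower bounds.

\section{Related Work}\label{sec:related}

We group the closest work by topic.\medskip

{\bf Sparse System Identification:} For fully observed systems, Bento, Ibrahimi and Montanari \cite{BIM,BI} analyze the LASSO under irrepresentability, with a horizon cubic in the degree, and prove lower bounds of order $\log p$. Basu and Michailidis \cite{BM} develop deviation bounds for sparse autoregressions, and our concentration lemma follows their approach. Han, Lu and Liu \cite{HLL} obtain entrywise bounds that depend on the $\ell_1$ operator norm of the inverse covariance. None of these allows latent series.\medskip

{\bf Sparse plus Low-Rank Models:} The decomposition used in \cite{JS} comes from \cite{CSPW,CPW}. For autoregressions, Basu, Li and Michailidis \cite{BLM} prove Frobenius bounds that need order $p$ samples and contain a term that does not vanish with more data. Palaisti \cite{Pal} proves Frobenius bounds for the total drift of a L\'evy-driven system, again with a horizon at least linear in $p$. These results do not give the support of the sparse part.\medskip

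{\bf Inference with Latent Factors:} Geiger et al.\ \cite{Gei} study identifiability of autoregressions with hidden components, and Zorzi and Sepulchre \cite{ZS} decompose the inverse spectral density. Vu, Lokhov and Vuffray \cite{VLV} estimate the observed block entrywise from $O(\log(p+r))$ samples, with no sparsity, when the whole system matrix is \emph{symmetric}. Their bound is for discrete time and deteriorates as the sampling step shrinks. We allow directed interactions, and our bound is uniform in the step.\medskip

{\bf Sources of the Techniques:} One-step correction of the LASSO is due to \cite{ZZ}, and the necessity of a remainder $s\log p/n$ for independent samples appears in \cite{RSZZ,CG}. Estimated innovations serve as instruments in \cite{DW}, for fully observed autoregressions. Our filter is built from Laguerre functions, a classical tool in identification \cite{Wah}. Our low-rank step is a generalized Nystr\"om approximation (see \cite{MTJ}), and alternating such a step with thresholding at decreasing levels follows \cite{Net}. To our knowledge, the use of these tools against latent time series, and the resulting upper and lower bounds, are new.

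\section{Problem Setting and Main Idea}\label{sec:setting}

The state $X=(x,u)$ consists of an observed part $x\in\real^p$, $p\ge2$, and a latent part $u\in\real^r$. As in \cite{JS}, it follows either
\begin{equation}\label{eq:cont}
dX(t)=\cA^*X(t)\,dt+dw(t),\qquad \cA^*=\begin{bmatrix}A^*&B^*\\ C^*&D^*\end{bmatrix},
\end{equation}
with $w$ a standard Brownian motion, or the discrete system with step $\eta>0$,
\begin{equation}\label{eq:disc}
X(t+1)=FX(t)+w(t),\qquad F=I+\eta\cA^*,
\end{equation}
with independent $w(t)\sim\mathcal N(0,\eta I)$. We write $\eta=0$ for \eqref{eq:cont}. The initial state is independent of the noise and has a finite second moment. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral, Frobenius and largest-entry norms. The Euclidean norm of a vector is $\|\cdot\|$.

{\bf Task:} Estimate $A^*$ and its signed support from $x$ over a horizon $T$. In discrete time, $T$ is $\eta$ times the number of steps.

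{\bf (A1) Stability:} For constants $D>0$ and $M\ge1$, we have $\|\cA^*\|_2\le M$. Moreover $\cA^*+\cA^{*T}\preceq-2DI$ in continuous time, and $\|F\|_2^2\le1-\eta D$ in discrete time. $\blacksquare$

The stability condition is that of \cite{JS}. Their constants involve the smallest eigenvalue $\mathcal C_{\min}$ of the stationary covariance instead of $M$. For symmetric $\cA^*$ in continuous time, $\|\cA^*\|_2=1/(2\mathcal C_{\min})$, and in discrete time stability gives $\|\cA^*\|_2\le2/\eta$. For nonsymmetric systems with small $\eta$, the bound $M$ is an additional restriction.

Let $\cQ^*$ be the stationary covariance of $X$, with blocks $Q^*=\E xx^T$ and $R^*=\E ux^T$, and let $L^*=B^*R^*(Q^*)^{-1}$. Population least squares returns $A^*+L^*$ \cite{JS}.

Rescaling time changes our bounds only by factors depending on $M$. In the algorithm and the proof of the upper bound we therefore take $M=1$ and $D\le1$. The letter $C$ denotes constants depending only on $D$. In discrete time $\eta\le1/D$, and
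\begin{equation}\label{eq:Q}
\tfrac12I\preceq\cQ^*\preceq D^{-1}I .
\end{equation}
The upper bound follows from $\cQ^*=\eta\sum_kF^kF^{kT}$. For the lower bound, evaluate $\cA^*\cQ^*+\cQ^*\cA^{*T}+\eta\cA^*\cQ^*\cA^{*T}+I=0$ at a bottom eigenvector of $\cQ^*$.

\subsection{Main Idea}

Take a segment $t=0,\dots,n$ of \eqref{eq:disc}, of duration $T'=n\eta$, and a fixed guess $\hA$. Put $\Delta=A^*-\hA$, $\Gamma=[\Delta\ \ B^*]$ and $J=[I_p\ \ 0]^T$. The residuals are
\[
\xi(t):=x(t+1)-x(t)-\eta\hA x(t)=\eta\Gamma X(t)+J^Tw(t).
\]
A shock to $x$ affects the very next residual through $\Delta$ alone, because it has not yet reached $u$. The lag-one correlation of the residuals thus reveals $\Delta$, but it is too noisy when $\eta$ is small. We combine many lags and extrapolate to lag one. For an even integer $m\ge2$, let $q=1/(1+\eta)$ and define $c_k$ by
\[
\sum_{k\ge0}c_k\zeta^k=1-\psi(\zeta)^m,\qquad \psi(\zeta)=\frac{\zeta-q}{1-q\zeta}.
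\]
Write $\bm=\min\{m,1+1/\eta\}$. The \emph{dynamic} statistic and, for a fixed matrix $\Theta$, the \emph{static} statistic are
\[
\Hd=\frac1{\eta T'}\sum_{t=0}^{n-1}\sum_{k=0}^{t-1}c_k\,\xi(t)\xi(t-1-k)^T,\qquad
\Hs=\frac1{T'}\sum_{t=0}^{n-1}\xi(t)x(t)^T\Theta .
\]

\begin{lemma}\label{lem:idea}
We have $\sum_kc_k^2\le2\bm\eta$. On a stationary segment, $\E\Hs=(\Delta+L^*)Q^*\Theta$ and
\[
\E\Hd=\Delta+\Gamma(\Pi-I)J+\Gamma\,\Pi F\cQ^*\,\Gamma^T,
\]
where $\Pi$ is a matrix with $\|\Pi-I\|_2\le(1-D/2)^{m/2}+C\sqrt{\bm}/T'$.
\end{lemma}

The bias that is linear in $\Gamma$ decays geometrically in $m$, while the variance grows only linearly in $m$. When $\Delta$ is small, the remaining bias has the form $B^*\Xi B^{*T}$, whatever the feedback matrix $C^*$ is.

\subsection{Identifiability}

A subspace of $\real^p$ has \emph{leverage at most $\ell$} if $v_i^2\le\ell\|v\|^2$ for all its vectors $v$ and all $i$. Its dimension is then at most $\ell p$. If the columns of a matrix $Y$ lie in it, every row of $Y$ has norm at most $\sqrt\ell\,\|Y\|_2$.

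{\bf (A2) Identifiability:} Every row and column of $A^*$ has at most $s$ nonzero entries. The column space of $B^*$ has leverage at most $\ell\ge1/p$, and $s\ell\le c_0$ for a small constant $c_0=c_0(D,M)$. $\blacksquare$

The next condition is optional. It only improves a logarithmic factor.

{\bf (A2$'$) Right incoherence:} The row space of $L^*$ also has leverage at most $\ell$. $\blacksquare$

The incoherence conditions of \cite{JS} give both leverage bounds with $\ell=\mu r/p$, and add a joint bound on the singular vectors of $L^*$. The inequality $3\sqrt{\mu r/p}<1$ displayed there omits $s$, although the accompanying text refers to it. Theorem~\ref{thm:lower}(d) shows that $s\ell<1$ is necessary. We do not optimize $c_0$.

\subsection{Algorithm}\label{sec:alg}

The inputs are $D,s,\ell$, an accuracy $\eps\in(0,1]$, and, for a failure probability $\delta\in(0,1/2]$, the number
\[
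\Lambda=\log\frac{p+r+\E\|X(0)\|^2}{\delta}.
\]
Set $\eps_*=(p(s+\ell p))^{-1/2}$ if (A2$'$) is assumed and $\eps_*=0$ otherwise, and let $\bar\eps=\max\{\eps,\eps_*\}$. Let $m$ be the least positive even integer with
\begin{equation}\label{eq:m}
(1-D/2)^{m/2}\le\sqrt{c_0}\,\min\{s^{-1/2},\ \bar\eps/\sqrt\ell\}.
\end{equation}
For constants $K_1,K_2$ fixed in the proof, put
\[
T_0=K_2\Big(\frac{\bm(\Lambda+\ell^2p)}{\eps^2}+\frac{s\Lambda}{\eps}\Big),\qquad T_j=2^{-j}T_0,\qquad \eps_j=2^j\eps .
\]
Let $j_0\ge0$ be the least integer with $\eps_{j_0}\ge\max\{K_1\ell,\eps_*\}$. The map $\thr_t$ sets entries of magnitude at most $t$ to zero. Before each new segment, we discard a stretch of data of the same duration.

{\bf Initialization.} On a segment of duration $T_0$, compute the LASSO estimate
\[
\bar A\in\arg\min_A\ \frac1{2\eta^2n}\sum_{t=0}^{n-1}\|x(t+1)-x(t)-\eta Ax(t)\|^2+\lambda\sum_{i,k}|A_{ik}|,\qquad\lambda=C_0\sqrt{\Lambda/T_0},
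\]
where $C_0=C_0(D)$ is large. On a second segment of duration $T_0$, compute $\Hd$ with guess $\bar A$. Set $\hA=\thr_{\eps_{j_0}/2}(\bar A+\Hd)$.

{\bf Refinement.} For $j=j_0-1,\dots,0$, take three new segments of duration $T_j$ and do the following with the current guess $\hA$.
\begin{enumerate}
\item If $\eps_j\ge\eps_*$ (a \emph{dynamic round}), let $H_1,H_2$ be the values of $\Hd$ on two of the segments, and put $\ell'=\ell$. Otherwise (a \emph{static round}), let $\Theta$ be the inverse of $n^{-1}\sum_tx(t)x(t)^T$ on the first segment, let $H_1,H_2$ be the values of $\Hs$ on the other two, and put $\ell'=8(\ell+c_0p\eps_j^2)$.
\item Put $\gamma=\eps_j/40$ and $\tau=\gamma/\sqrt{\ell\ell'}$. Let $\hU,\hV$ hold the left and right singular vectors of $H_1$ with singular values at least $4\tau$. Set
\begin{equation}\label{eq:cross}
\hZ=H_2\hV(\hU^TH_2\hV)^{-1}\hU^TH_2,
\end{equation}
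with $\hZ=0$ if there are no such vectors.
\item Replace $\hA$ by $\thr_{\eps_j/2}(\hA+H_2-\hZ)$.
\end{enumerate}
If a required inverse does not exist, output zero. Apart from rounding to multiples of $\eta$, the algorithm uses a horizon of at most $16T_0$. Its running time is polynomial in $p$ and the number of samples. For \eqref{eq:cont}, we apply it to the path sampled at the small step given in Step 4 of Section~\ref{sec:proof}.

\section{Main Results}\label{sec:main}

Define
\[
\varphi=\min\big\{\log(2+s+\ell/\bar\eps^{\,2}),\ 1+1/\eta\big\}.
\]
Thus $\varphi$ is bounded for a fixed sampling step. Under (A2$'$), $\varphi\le2\log(2+s+\ell p)$ for all $\eps$ and $\eta$.

{\bf (A3) Sample Complexity:} For a constant $K=K(D,M)$,
\[
T\ \ge\ K\left(\frac{\varphi\,(\Lambda+\ell^2p)}{\eps^2}+\frac{s\Lambda}{\eps}\right).\qquad\blacksquare
\]

\begin{theorem}\label{thm:main}
There are constants $c_0,K>0$, depending only on $D$ and $M$, with the following property. Under (A1)--(A3), in continuous or discrete time, with probability at least $1-\delta$ the output $\hA$ satisfies:

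\noindent{\bf (a) No False Edges:} $\supp(\hA)\subseteq\supp(A^*)$.

\noindent{\bf (b) Error Bound:} $\|\hA-A^*\|_\infty\le\eps$.

\noindent{\bf (c) Signed Support Recovery:} If the smallest magnitude $A_{\min}$ of a nonzero entry of $A^*$ exceeds $\eps$, then $\sgn(\hA)=\sgn(A^*)$.
\end{theorem}

{\bf Note:} Take $\eps_*=0$. If $\eps\ge K_1\ell$, the algorithm stops after initialization. The proof then uses only row sparsity of $A^*$ and the bound $\sqrt\ell$ on the row norms of $B^*$, and the term $\ell^2p$ can be dropped. In this regime $B^*$ may have any rank.

For the lower bounds, let $\mathcal M(s,\ell,r)$ be the class of stationary systems \eqref{eq:cont} with $r$ latent series that satisfy (A1) with $D=1/4$, $M=2$, and the sparsity and leverage bounds of (A2).

\begin{theorem}\label{thm:lower}
There are absolute constants $c_1,p_0>0$ with the following property. Let $p\ge p_0$, $3\le s\le p$, $r\ge1$, $2/p\le\ell\le1$ and $\eps\le c_1$. Suppose an estimator has $\|\hA-A^*\|_\infty\le\eps$ with probability at least $3/4$ throughout $\mathcal M(s,\ell,r)$. Then:

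\noindent{\bf (a) Feedback:} $T\ge c_1\min\{r,\log(2+\ell/\eps^2)\}\,\eps^{-2}\log p$.

\noindent{\bf (b) Degree:} $T\ge c_1\min\{s,p^{1/3}\}\,\eps^{-1}\log p$.

\noindent{\bf (c) Leverage:} If $\eps\le c_1\ell$, then $T\ge c_1\min\{\ell\sqrt p,\ \ell^2p\}\,\eps^{-2}$.

\noindent{\bf (d) Identifiability:} If $s\ell\ge1$, then $\eps>c_1/s$, whatever $T$ is.

\noindent Parts (a) and (c) also hold for estimators that recover the signed support with probability at least $3/4$ whenever $A_{\min}\ge3\eps$.
\end{theorem}

The next proposition concerns the narrower class of \cite{JS}.

\begin{proposition}\label{prop:JS}
Consider systems \eqref{eq:cont} with $X(0)=0$ that satisfy (A1) with $D=1/4$, $M=2$, the three incoherence inequalities of \cite{JS}, and their irrepresentability condition with $\theta\ge1/2$. Let $p\ge p_0$ be even, and consider estimators that succeed with probability at least $3/4$.

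\noindent(i) For $s=r=\mu=1$, achieving $\|\hL-L^*\|_2\le\frac13\|L^*\|_2$ requires $T\ge c_1p$.

\noindent(ii) For $2/p\le\ell\le c_1$, the bound of Theorem~\ref{thm:lower}(c) holds over such systems with $s=r=2$ and $\mu r/p\le C\ell$.
\end{proposition}

{\bf Remark 1:} Let $3\le s\le p^{1/3}$, $2/p\le\ell\le p^{-1/2}$ and $\log(2+\ell/\eps^2)\le r\le p$, with $p$ large and $\eps\le c_1$. By the two theorems, the minimax horizon over $\mathcal M(s,\ell,r)$ is
\[
\frac{\log(2+\ell/\eps^2)\,\log p}{\eps^2}+\frac{s\log p}{\eps}
\]
within a factor $O(\log s)$. It has exactly this order if $s\le(2+\ell/\eps^2)^{O(1)}$, in particular for bounded degree, or if $\eps\ge(\log s)/s$. The extra logarithm arises because latent series fed by $x_1$ can imitate a direct edge from $x_1$.

{\bf Remark 2:} Since $s/\eps\le s^2+\eps^{-2}$, Theorem~\ref{thm:main} gives the $s^2$ scaling suggested in \cite[Remark 3]{JS} when $\mu r\le\sqrt p$. It also replaces the coefficient $s/\theta^2$ of $\eps^{-2}$ in \eqref{eq:old} by $\varphi$. This coefficient is smaller in order for a fixed step, and for every step when $\log(2+\mu r)\lesssim s$. The term $\ell^2p$ has no counterpart in \eqref{eq:old}, but Proposition~\ref{prop:JS}(ii) shows that a term polynomial in $p$ is unavoidable once $\ell$ exceeds $p^{-1/2}$ by a power of $p$.

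{\bf Remark 3:} For the systems in Proposition~\ref{prop:JS}(i), Theorem 1(b) of \cite{JS} asserts a relative error $O(p^{-1/2})$ for $L^*$ at $T=O(\log p)$, which is impossible. Their proof for $A^*$ passes through that bound. A valid replacement is available on a further segment of duration $T'\ge C(p+\Lambda)$. By Lemmas~\ref{lem:idea} and~\ref{lem:conc}, applied with guess $A^*+L^*$, least squares is within $C\sqrt{(p+\Lambda)/T'}$ of $A^*+L^*$ in spectral norm with high probability. Subtracting $\hA$ gives $\|\hL-L^*\|_2\le C\sqrt{(p+\Lambda)/T'}+s\eps$.

{\bf Remark 4:} Some gaps remain. For $\ell\gg p^{-1/2}$, the upper bound has $\ell^2p$ where the lower bound has $\ell\sqrt p$. The term $s\log p/\eps$ is shown to be necessary for estimation, but not for sign recovery. The lower bounds are proved in continuous time only.

{\bf Illustrative Example:} Following \cite{JS}, split the observed series into $r$ equal groups, each driven by one latent series, with $A^*=-I$, $D^*=-I$ and $C^*=0$. Scale the nonzero loadings to $\sqrt{r/p}$, so that (A1) holds. Then $s=1$, $\ell=r/p$ and $L^*=B^*B^{*T}/3$. For $r\le\sqrt p$, a horizon $O(\log(3+r)\log p/\eps^2)$ suffices, from a zero or stationary start. Now add any feedback with $\|C^*\|_2\le1/2$. Right incoherence can fail, but Theorem~\ref{thm:main} still gives the horizon $O(\log(3+r/(p\eps^2))\log p/\eps^2)$.

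\section{Proof of the Theorem}\label{sec:proof}

We prove Theorem~\ref{thm:main} for \eqref{eq:disc} in three steps, and pass to \eqref{eq:cont} in a fourth. We choose $K_1$ large, then $c_0\le K_1^{-2}$ small, then $K_2$ large. The constants $C$ do not depend on these choices. By \eqref{eq:m}, $\bm$ is at most a constant times $\varphi$, so (A3) provides the horizon that the algorithm needs.

Put $\Lambda_j=2^j\Lambda$. Every level $j$ that is used has $\eps_j\le1$ and
\begin{equation}\label{eq:Tj}
T_j\ge K_2\,\bm\,(\Lambda_j+\ell^2p)/\eps_j^2 .
\end{equation}
We repeatedly use the following fact. If $\|Y-A^*\|_\infty\le t$, then $\thr_t(Y)$ is supported in $\supp(A^*)$, is within $2t$ of $A^*$ entrywise, and has the correct sign wherever $|A^*_{ik}|>2t$. Deviations from means are controlled by Lemma~\ref{lem:conc} in Appendix~\ref{app:conc}.

\medskip\noindent{\bf STEP 1:} We decouple the segments.

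\begin{lemma}\label{lem:decouple}
The joint law of the segments used by the algorithm is within total variation distance $\delta/2$ of the law of independent stationary segments.
\end{lemma}

We work under the latter law, and condition on earlier segments whenever a new one is used. Initialization will fail with probability at most $e^{-\Lambda}/8$, and round $j$ with probability at most $e^{-\Lambda_j}/8$. These sum to less than $\delta/2$.

\medskip\noindent{\bf STEP 2:} We analyze the initialization.

\begin{lemma}\label{lem:lasso}
With probability at least $1-e^{-\Lambda}/16$, every row of $\bar A-A^*$ has squared norm at most $C(s\Lambda/T_0+\ell)$.
\end{lemma}

The rows of $B^*$ have norm at most $\sqrt\ell$. Hence the largest row norm $g$ of $\Gamma=[A^*-\bar A\ \ B^*]$ satisfies $g^2\le C(s\Lambda/T_0+\ell)\le C$. Lemma~\ref{lem:idea}, \eqref{eq:Q}, and Lemma~\ref{lem:conc} with a union bound over entries give
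\[
\|\bar A+\Hd-A^*\|_\infty\le C\sqrt{\bm\Lambda/T_0}+\Big((1-D/2)^{m/2}+C\sqrt{\bm}/T_0\Big)g+Cg^2 .
\]
By \eqref{eq:m}, $(1-D/2)^{m/2}g\le C\sqrt{c_0}\,(\sqrt{\Lambda/T_0}+\bar\eps)$. Also $g^2\le C(\eps/K_2+\ell)$ and $\eps_{j_0}\ge\max\{\bar\eps,K_1\ell\}$. The right side is therefore at most
\[
C\big(K_2^{-1/2}+\sqrt{c_0}+K_1^{-1}\big)\eps_{j_0}\le\eps_{j_0}/2 .
\]
So (a)--(c) hold with $\eps_{j_0}$ in place of $\eps$.

\medskip\noindent{\bf STEP 3:} We show that each round halves the error. The next lemma is deterministic and needs no lower bound on the singular values of $Z$.

\begin{lemma}\label{lem:cross}
Let the column and row spaces of $Z$ have leverage at most $\ell$ and $\ell'$. Let $\tau=\gamma/\sqrt{\ell\ell'}$ and $H_i=Z+N_i$ for $i=1,2$, and form $\hU,\hV,\hZ$ as in \eqref{eq:cross}. If $\|N_1\|_2\le\tau$, then $\hU$ and $\hV$ have at most $\ell p$ columns. Suppose also that $\|N_2\|_2\le\tau$, that the rows of $N_2\hV$ have norm at most $\gamma/\sqrt{\ell'}$, and that the columns of $\hU^TN_2$ have norm at most $\gamma/\sqrt\ell$. Then $\hZ$ is well defined and $\|\hZ-Z\|_\infty\le17\gamma$.
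\end{lemma}

Assume that round $j$ starts with $\supp(\hA)\subseteq\supp(A^*)$ and $\|\Delta\|_\infty\le2\eps_j$. Then $\Delta$ has at most $s$ nonzero entries in each row and column. Its rows and columns have norm at most $2\sqrt s\,\eps_j$, and $\|\Delta\|_2\le2s\eps_j$.

In a dynamic round $\eps_j<K_1\ell$, and in a static round $\eps_j<\eps_*$. In both cases
\begin{equation}\label{eq:facts}
s\eps_j\le1,\qquad s\ell'\le16c_0,\qquad \ell\ell'p\le8(\ell^2p+1),\qquad T_j\ge p+\Lambda_j ,
\end{equation}
where the last inequality uses \eqref{eq:Tj}. In particular $\|\Gamma\|_2\le3$.

Call a matrix \emph{$t$-small} if its spectral norm is at most $t/\sqrt{\ell\ell'}$, its row norms are at most $t/\sqrt{\ell'}$, and its column norms are at most $t/\sqrt\ell$. Since $\ell\le\ell'\le16c_0/s$, the matrix $\Delta$ is $C\sqrt{c_0}\,\eps_j$-small. We claim that
\begin{equation}\label{eq:dec}
\E H_1=\E H_2=\Delta+Z+\Psi,
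\end{equation}
where $Z$ has the leverage bounds of Lemma~\ref{lem:cross}, and $\Psi$ is $C\sqrt{c_0}\,\eps_j$-small with $\|\Psi\|_\infty\le C\sqrt{c_0}\,\eps_j$.

\emph{Dynamic round.} Here $\eps_j\ge\bar\eps$ and $s\eps_j\le K_1c_0\le\sqrt{c_0}$. Lemma~\ref{lem:idea}, \eqref{eq:m} and \eqref{eq:Tj} give
\[
\varrho:=\|\Pi-I\|_2\le2\sqrt{c_0}\,\min\{s^{-1/2},\eps_j/\sqrt\ell\}.
\]
Split $\Xi=\Pi F\cQ^*$ into blocks indexed by $x$ and $u$, and note that $\|\Xi\|_2\le C$. Take
\[
Z=B^*\Xi_{uu}B^{*T},\qquad
\Psi=\Gamma(\Pi-I)J+\big(\Delta\Xi_{xx}\Delta^T+\Delta\Xi_{xu}B^{*T}+B^*\Xi_{ux}\Delta^T\big).
\]
The column and row spaces of $Z$ lie in the column space of $B^*$. The first term of $\Psi$ has entries at most $\varrho(2\sqrt s\,\eps_j+\sqrt\ell)\le6\sqrt{c_0}\,\eps_j$, and spectral norm at most $3\varrho\le6\sqrt{c_0}\,\eps_j/\sqrt\ell$. The term in parentheses has entries at most $C(s\eps_j+\sqrt{s\ell})\eps_j$ and spectral norm at most $Cs\eps_j$. Its row and column norms are at most $C(\sqrt s\,\eps_j+\sqrt\ell\,\|\Delta\|_2)\le C\sqrt s\,\eps_j$. This proves the claim.

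\emph{Static round.} Here $sp\eps_j^2\le1$. By Lemma~\ref{lem:conc} and \eqref{eq:Tj}, $\|\Theta^{-1}-Q^*\|_2\le C\eps_j\sqrt{p/K_2}$. With \eqref{eq:Q}, this gives $\|\Theta\|_2\le4$ and
\[
\|Q^*\Theta-I\|_2\le\omega:=\eps_j\sqrt{c_0p}\le\sqrt{c_0/s}.
\]
Take $Z=L^*Q^*\Theta$ and $\Psi=\Delta(Q^*\Theta-I)$. The column space of $Z$ lies in that of $B^*$. A unit vector in its row space equals $\Theta Q^*v$, with $v$ in the row space of $L^*$ and $\|v\|\le2$. By (A2$'$), its coordinates are at most $2(\sqrt\ell+\omega)\le\sqrt{\ell'}$ in magnitude. Finally, $\|\Psi\|_\infty\le2\sqrt s\,\eps_j\omega\le2\sqrt{c_0}\,\eps_j$ and $\|\Psi\|_2\le2s\eps_j\omega\le2\sqrt s\,\eps_j$. This proves the claim.

\emph{Noise.} Put $E_i=H_i-\E H_i$ and $N_i=\Delta+\Psi+E_i$. By Lemma~\ref{lem:conc}, \eqref{eq:Tj} and \eqref{eq:facts},
\[
\|E_2\|_\infty\le C\sqrt{\frac{\bm\Lambda_j}{T_j}}\le\frac{C\eps_j}{\sqrt{K_2}},\qquad
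\sqrt{\ell\ell'}\,\|E_i\|_2\le C\sqrt{\frac{\ell\ell'\bm(p+\Lambda_j)}{T_j}}\le\frac{C\eps_j}{\sqrt{K_2}} .
\]
Hence $\|N_i\|_2\le\tau$, and $\hU,\hV$ have at most $\ell p$ columns. They are independent of $E_2$. Condition on them and apply Lemma~\ref{lem:conc} once more, with a union bound over rows and columns. Every row of $E_2\hV$ and every column of $\hU^TE_2$ has norm at most
\[
C\sqrt{\bm(\ell p+\Lambda_j)/T_j}\le C\eps_j/\sqrt{K_2\ell'} .
\]
All hypotheses of Lemma~\ref{lem:cross} now hold with $\gamma=\eps_j/40$, and $\|\Psi\|_\infty,\|E_2\|_\infty\le\gamma$. By \eqref{eq:dec},
\[
\|\hA+H_2-\hZ-A^*\|_\infty=\|\Psi+E_2+Z-\hZ\|_\infty\le19\gamma\le\eps_j/2 .
\]
After thresholding, (a)--(c) hold with $\eps_j$ in place of $\eps$. Induction down to $j=0$ proves the theorem in discrete time.

\medskip\noindent{\bf STEP 4:} We pass to continuous time. Sample \eqref{eq:cont} at a step $\eta\le D$, and compare with \eqref{eq:disc} for the same $\cA^*$ and initial law. The latter satisfies (A1), since $\|F\|_2^2\le1-2\eta D+\eta^2\le1-\eta D$.

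The sampled chain has Gaussian transitions with mean $e^{\eta\cA^*}X$ and covariance $\int_0^\eta e^{t\cA^*}e^{t\cA^{*T}}dt$. These differ from $FX$ and $\eta I$ by at most $C\eta^2\|X\|$ and $C\eta^2$ in norm. The Kullback--Leibler divergence per step is thus at most $C\eta^3\|X\|^2+C\eta^2(p+r)$. The total divergence is at most $C\eta T(p+r+\E\|X(0)\|^2)$. Choose $\eta$ so that this is at most $\delta^2/2$, and apply Pinsker's inequality and the discrete result with $\delta/2$.

One adjustment is needed under (A2$'$). Subtracting the two Lyapunov equations shows that the two versions of $\cQ^*$, and hence of $L^*$, differ by at most $C\eta$ in spectral norm. In static rounds, define $Z$ with the continuous-time $L^*$ and put the difference into $\Psi$. The claim \eqref{eq:dec} is unaffected if $\eta\le\sqrt{c_0}\,\eps$. This completes the proof. \qed

\appendix

\section{Proof of Lemma~\ref{lem:idea}}

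On the unit circle $|\psi|=1$, and $\psi(0)^m=q^m$. Parseval's identity gives $\sum_kc_k^2=2-2q^m\le2\min\{m\eta,1\}\le2\bm\eta$.

The static formula follows from $\Gamma\cQ^*J=\Delta Q^*+B^*R^*$. For the dynamic one, note that $\E[X(t+1)\xi(t)^T]=\eta(J+F\cQ^*\Gamma^T)$. Therefore
\[
\E[\xi(t)\xi(t-1-k)^T]=\eta^2\,\Gamma F^k(J+F\cQ^*\Gamma^T).
\]
Summing gives $\E\Hd=\Gamma\Pi(J+F\cQ^*\Gamma^T)$ with $\Pi=\sum_kc_k(1-\frac{k+1}n)_+F^k$. This is the stated formula, since $\Gamma J=\Delta$. By Cauchy--Schwarz,
\[
\|\Pi-I+\psi(F)^m\|_2\le\frac1n\Big(\sum_kc_k^2\Big)^{1/2}\Big(\sum_k(k+1)^2(1-\eta D)^k\Big)^{1/2}\le\frac{2\sqrt{\bm}}{D^{3/2}T'} .
\]
It remains to bound $\psi(F)=(F-qI)(I-qF)^{-1}$. We have $I-qF=q\eta(I-\cA^*)$, so $\|(I-qF)v\|\le2q\eta\|v\|$. Also $1-q^2\ge2q^2\eta$. Hence
\[
\|(I-qF)v\|^2-\|(F-qI)v\|^2=(1-q^2)(\|v\|^2-\|Fv\|^2)\ge2q^2\eta^2D\|v\|^2\ge\tfrac D2\|(I-qF)v\|^2 .
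\]
Thus $\|\psi(F)\|_2^2\le1-D/2$. \qed

\section{Proof of Lemma~\ref{lem:decouple}}

Given the state $X$ at the start of a discarded stretch of $n$ steps, the state at its end has law $\mathcal N(F^nX,\cQ^*-F^n\cQ^*F^{nT})$. If the stretch has duration $T_j$, then $\|F^n\|_2^2\le e^{-DT_j}$. By \eqref{eq:Q}, the divergence of this law from $\mathcal N(0,\cQ^*)$ is at most $Ce^{-DT_j}(\|X\|^2+p+r)$. At all times $\E\|X\|^2\le\E\|X(0)\|^2+C(p+r)$, and \eqref{eq:Tj} gives $T_j\ge K_2\Lambda_j$. By the Markov property and the chain rule, the divergence between the two joint laws is at most $Ce^\Lambda\sum_{j\ge0}e^{-DK_2\Lambda_j}\le\delta^2/2$. Pinsker's inequality finishes the proof. \qed

\section{Proof of Lemma~\ref{lem:lasso}}

Let $\widehat Q=n^{-1}\sum_tx(t)x(t)^T$, and let $f_i(t)=(B^*u(t))_i$. By Lemma~\ref{lem:conc} and a union bound, for $C_0$ large,
\[
\Big\|\frac1{T_0}\sum_tJ^Tw(t)x(t)^T\Big\|_\infty\le\frac\lambda2,\qquad\max_i\frac1n\sum_tf_i(t)^2\le C\ell .
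\]
Let $k=\lfloor cT_0/\Lambda\rfloor\ge1$ with $c=c(D)$ small. Apply Lemma~\ref{lem:conc} to every coordinate subspace of dimension $\min\{2k,p\}$, with $\kappa=Ck\Lambda$. It gives $|v^T(\widehat Q-Q^*)v|\le1/108$ for all $2k$-sparse unit vectors $v$. These events hold together with the stated probability.

We use \cite[Lemma 12]{LW}: if $|v^TYv|\le t$ for all $2k$-sparse unit vectors, then $|v^TYv|\le27t(\|v\|^2+\|v\|_1^2/k)$ for all $v$. With \eqref{eq:Q}, it yields
\begin{equation}\label{eq:RE}
\|v\|^2\le4v^T\widehat Qv+C(\Lambda/T_0)\|v\|_1^2\qquad\text{for all }v .
\end{equation}
The LASSO separates over rows. Let $v$ be row $i$ of $\bar A-A^*$, and let $S$ be the support of row $i$ of $A^*$. Comparing objective values at the two rows gives
\[
\tfrac12v^T\widehat Qv\le\frac1n\sum_tf_i(t)\,v^Tx(t)+\frac\lambda2\|v\|_1+\lambda\big(2\|v_S\|_1-\|v\|_1\big).
\]
The first term on the right is at most $\frac14v^T\widehat Qv+C\ell$. Therefore
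\[
\tfrac14v^T\widehat Qv+\tfrac\lambda2\|v\|_1\le z:=C\ell+2\lambda\sqrt s\,\|v\| .
\]
For $C_0$ large, \eqref{eq:RE} now gives $\|v\|^2\le16z+z^2$. Since $T_0\ge K_2s\Lambda$, we have $\lambda^2s\le1/16$, so $z^2\le C\ell+\|v\|^2/2$. Solving the quadratic inequality gives $\|v\|^2\le C(\ell+\lambda^2s)$. \qed

\section{Proof of Lemma~\ref{lem:cross}}

By Weyl's inequality, at most $\mathrm{rank}(Z)\le\ell p$ singular values of $H_1$ exceed $\tau$. Put $G=\hU^TZ\hV$ and $E=\hU^TN_2\hV$. The singular values of $G$ are at least $3\tau$, and those of $G+E=\hU^TH_2\hV$ are at least $2\tau$. Since $\hU,\hV$ are singular vectors of $H_1$,
\[
\|(I-\hU\hU^T)Z\hV\|_2\le\tau,\qquad\|\hU^TZ(I-\hV\hV^T)\|_2\le\tau,\qquad\|(I-\hU\hU^T)Z(I-\hV\hV^T)\|_2\le5\tau .
\]
Hence $P=Z\hV G^{-1}$ and $P'=G^{-1}\hU^TZ$ have spectral norm at most $4/3$. By the leverage bounds, the rows of $P$ have norm at most $\frac43\sqrt\ell$, and the columns of $P'$ have norm at most $\frac43\sqrt{\ell'}$.

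The matrix $Z_0=Z-PGP'$ satisfies $\hU^TZ_0=0$ and $Z_0\hV=0$. Projecting on both sides gives $\|Z_0\|_2\le5\tau+\tau^2/(3\tau)=16\tau/3$. Its column and row spaces lie in those of $Z$, so $\|Z_0\|_\infty\le16\gamma/3$. This also settles the case in which $\hU,\hV$ are empty.

Put $Y=N_2\hV-PE$ and $Y'=\hU^TN_2-EP'$. The rows of $Y$ have norm at most $\frac73\gamma/\sqrt{\ell'}$, and the columns of $Y'$ have norm at most $\frac73\gamma/\sqrt\ell$. From $H_2\hV=P(G+E)+Y$ and $\hU^TH_2=(G+E)P'+Y'$ we get
\[
\hZ-Z=-Z_0+PEP'+YP'+PY'+Y(G+E)^{-1}Y' .
\]
Each entry is thus at most $(\frac{16}3+\frac{16}9+\frac{28}9+\frac{28}9+\frac{49}{18})\gamma\le17\gamma$ in magnitude. \qed

\section{Concentration Results}\label{app:conc}

\begin{lemma}\label{lem:conc}
Consider a stationary segment of \eqref{eq:disc} of duration $T'$, with $\hA$ and $\Theta$ fixed and $\|\Theta\|_2\le4$. Let $Y$ be one of
\[
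\Hd,\qquad\Hs,\qquad\frac1n\sum_tX(t)X(t)^T,\qquad\frac1{T'}\sum_tw(t)X(t)^T .
\]
Fix subspaces $\mathcal V_1,\mathcal V_2$ of dimension at most $\kappa$, where $1\le\kappa\le CT'$. For the first two choices of $Y$, assume $\|\Gamma^Tv\|\le C\|v\|$ on both subspaces. Then, with probability at least $1-2e^{-\kappa}$,
\[
|v_1^T(Y-\E Y)v_2|\le C\sqrt{\bm\kappa/T'}\qquad\text{for all unit }v_1\in\mathcal V_1,\ v_2\in\mathcal V_2 .
\]
Except for $Y=\Hd$, the factor $\bm$ can be omitted.
\end{lemma}

\begin{proof}
The segment is a linear function of a standard Gaussian vector $g$. For a unit vector $v$, the sequence $(v^TX(t))_t$ has autocovariance at most $D^{-1}(1-\eta D)^{k/2}$ at lag $k$. Its covariance matrix therefore has spectral norm at most $C/\eta$ and trace at most $Cn$. So the sequence equals $S_vg$, with $\|S_v\|_2\le C/\sqrt\eta$ and $\|S_v\|_F\le C\sqrt n$. It follows that $(v^T\xi(t))_t$ and $(v^Tw(t))_t$ have the form $\sqrt\eta\,S'_vg$ with $\|S'_v\|_2\le C$.

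The Toeplitz matrix $W$ with entries $W_{t,t-1-k}=c_k$ has $\|W\|_2\le\sup_{|\zeta|=1}|1-\psi(\zeta)^m|\le2$ and $\|W\|_F^2\le n\sum_kc_k^2\le2\bm T'$. Thus $v_1^TYv_2=g^TGg$, where in the four cases $G$ is
\[
\frac1{T'}S_{v_1}'^{\,T}WS'_{v_2},\qquad\frac{\sqrt\eta}{T'}S_{v_1}'^{\,T}S_{J\Theta v_2},\qquad\frac1nS_{v_1}^TS_{v_2},\qquad\frac{\sqrt\eta}{T'}S_{v_1}'^{\,T}S_{v_2}.
\]
In each case $\|G\|_2\le C/T'$. Also $\|G\|_F\le C\sqrt{\bm/T'}$ in the first case, and $\|G\|_F\le C/\sqrt{T'}$ in the others. The Hanson--Wright inequality \cite{RV} states that $|g^TGg-\mathrm{tr}\,G|\le C(\|G\|_F\sqrt y+\|G\|_2y)$ with probability at least $1-2e^{-y}$. Apply it with $y=6\kappa$ on $\frac14$-nets of the two unit spheres, each of size at most $9^\kappa$. The supremum over the spheres is at most twice the maximum over the nets.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

In this and the next appendix, $c$ and $C$ are absolute constants. We write $\mathrm i=\sqrt{-1}$, and frequency integrals are with respect to $d\omega/2\pi$.

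Let $P_G$ be the law on $[0,T]$ of the centered stationary Gaussian process with spectral density $(I+G(\omega))/(1+\omega^2)$. Thus $P_0$ is the law of $x$ for $A^*=-I$ and $B^*=0$. For a matrix or scalar function $G$, put $[G]^2=(T+2)\int\|G(\omega)\|_F^2$.

\begin{lemma}\label{lem:gauss}
Assume that every $G$ below satisfies $\sup_\omega\|G(\omega)\|_2\le1/2$.

\noindent(i) $\mathrm{KL}(P_G\|P_{G'})\le C[G-G']^2$.

\noindent(ii) Fix a unit vector $v$ and scalar functions $h,k$. For unit $g\perp v$, let $G_g=h\,vg^T+\bar h\,gv^T+k\,gg^T$. If $g,g'$ are independent draws from a prior and $\rho=g^Tg'$, then
\[
1+\chi^2\big(\E_gP_{G_g}\,\|\,P_0\big)\le\E\exp\big(2|\rho|[h]^2+\rho^2[k]^2\big).
\]
\end{lemma}

\begin{proof}
Both divergences are limits over increasing finite sets of times, so fix a finite set $\mathcal T\subset[0,T]$. Let $\Sigma$ be the covariance on $\mathcal T$ of one coordinate under $P_0$, and put $d(\omega)=\Sigma^{-1/2}(e^{\mathrm i\omega t})_{t\in\mathcal T}$. The entries of $d$ are orthonormal for the weight $(1+\omega^2)^{-1}$. Moreover $\|d(\omega)\|^2$ is at most the squared Cameron--Martin norm $2|f(0)|^2+\int_0^T|f'+f|^2dt$ of $f(t)=e^{\mathrm i\omega t}$. This is at most $(T+2)(1+\omega^2)$.

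Multiply each coordinate path by $\Sigma^{-1/2}$. The covariance becomes $I+\mathsf G$, with $\mathsf G=\int G\otimes dd^*/(1+\omega^2)$. Then $\|\mathsf G\|_2\le1/2$, and Bessel's inequality gives $\|\mathsf G\|_F\le[G]$. The map $G\mapsto\mathsf G$ is linear, and centered Gaussians with covariances between $I/2$ and $3I/2$ have divergence at most $C\|\mathsf G-\mathsf G'\|_F^2$. This proves (i).

For (ii), Gaussian integration shows that the product of the likelihood ratios for $g$ and $g'$ has $P_0$-expectation $\det(I-\mathsf G_g\mathsf G_{g'})^{-1/2}$. Let $\mathsf G$ be the $2\times2$ block matrix of $\mathsf G_g$ in the directions $(v,g)$, which does not depend on $g$. Put $O=\mathrm{diag}(I,\rho I)$ and $\widetilde{\mathsf G}=|O|^{1/2}\mathsf G|O|^{1/2}$. For $l\ge1$,
\[
\big|\mathrm{tr}(\mathsf G_g\mathsf G_{g'})^l\big|=\big|\mathrm{tr}(\mathsf GO)^{2l}\big|\le4^{1-l}\|\widetilde{\mathsf G}\|_F^2 .
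\]
Expanding the log-determinant bounds the expectation by $\exp\|\widetilde{\mathsf G}\|_F^2$. Finally, $\|\widetilde{\mathsf G}\|_F^2\le2|\rho|[h]^2+\rho^2[k]^2$.
\end{proof}

Every system below has $\|\cA^*+I\|_2\le3/4$ when $c_1$ is small, and so satisfies (A1). Unused latent series are decoupled and have drift $-1$. Each bound is proved for $T+2$, and passes to $T$ after decreasing $c_1$.

\medskip{\bf Part (a).} Let $m$ be the largest integer in $[1,r]$ with $(m+1)5^{4m}\eps^2/\ell\le10^{-4}$. If there is none, take $m=0$ and $B^*=0$. In either case $m+1\ge c\min\{r,\log(2+\ell/\eps^2)\}$. Let the latent series form a chain fed by $u_0:=x_1$:
\[
du_k=(-u_k+u_{k-1}/2)\,dt+dw_{p+k},\qquad k=1,\dots,m .
\]
With $y=1/(2(1+\mathrm i\omega))$, define $\beta\in\real^m$ by
\[
S(\omega):=\frac1{m+1}\sum_{k=0}^m(1-4y)^k=1-\sum_{k=1}^m\beta_ky^k .
\]
Then $\|\beta\|\le5^m$. The powers of $1-4y=(\mathrm i\omega-1)/(\mathrm i\omega+1)$ have modulus one and are orthogonal for the weight $(1+\omega^2)^{-1}$. Hence
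\[
|S|\le1,\qquad\int\frac{|S|^2}{1+\omega^2}=\frac1{2(m+1)} .
\]
In the frequency domain, $\beta^Tu$ is $(1-S)x_1$ plus a filtered version of the latent noise. The filter $h$ has $\|h(\omega)\|\le2\cdot5^m/|1+\mathrm i\omega|$.

Let $b_0$ have first entry zero and all other entries $3\eps/\sqrt{\ell(p-2)}$. For $i=2,\dots,p$, take
\[
A^*=-I+3\eps\,e_ie_1^T,\qquad B^*=b_i\beta^T,\qquad b_i=b_0-3\eps\,e_i .
\]
The span of $b_i$ has leverage at most $\max\{\ell,1/(p-2)\}=\ell$, and $\|b_i\|\le8\eps/\sqrt\ell$. So these systems lie in the class. The law of $x$ is $P_{G_i}$, where
\[
I+G_i=(I+a_ie_1^T)(I+a_ie_1^T)^*+\|h\|^2b_ib_i^T,\qquad a_i=\frac{(1-S)b_0+3\eps S\,e_i}{1+\mathrm i\omega}.
\]
Define $G_0$ in the same way from $b_0$ and $a_0=(1-S)b_0/(1+\mathrm i\omega)$. The choice of $m$ ensures that all these matrices have norm at most $1/2$, and
\[
\|G_i-G_0\|_F\le\frac{C\eps|S|}{|1+\mathrm i\omega|}+\frac{C\,5^{2m}\eps^2}{\sqrt\ell\,(1+\omega^2)} .
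\]
By Lemma~\ref{lem:gauss}(i), $\mathrm{KL}(P_{G_i}\|P_{G_0})\le C(T+2)\eps^2/(m+1)$. An $\eps$-accurate estimate identifies $i$, and so does the support. Fano's inequality \cite{Tsy} gives $T+2\ge c(m+1)\eps^{-2}\log p$.

\medskip The other parts rest on the identity
\begin{equation}\label{eq:cancel}
\frac1{a^2+\omega^2}\Big(1+\frac{b^2}{1+\omega^2}\Big)=\frac1{1+\omega^2}\qquad\text{for }a^2=1+b^2 .
\end{equation}
It says that an unseen input of strength $b$ exactly hides a change of drift from $-1$ to $-a$.

For (b) and (c), let $v=(e_1+e_2)/\sqrt2$ and $a=1+6\eps$, so that $b^2\asymp\eps$. The null system has $A^*=-I$ and $B^*=0$, and every alternative has $A^*_{12}=-3\eps$. A successful estimator forces total variation distance at least $1/2$ between $P_0$ and any mixture of alternatives. It therefore suffices to show $\chi^2\le1/4$, which makes this distance at most $1/4$.

\medskip{\bf Part (b).} Let $k_0=\min\{s,\lfloor p^{1/3}\rfloor\}-2$. Let $g$ equal $k_0^{-1/2}$ on a uniformly random $k_0$-subset of $\{3,\dots,p\}$, and zero elsewhere. Take
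\[
A^*=-I-(a-1)vv^T+b\,vg^T,\qquad B^*=0 .
\]
By \eqref{eq:cancel}, the law of $x$ has the form in Lemma~\ref{lem:gauss}(ii), with $h=b/(a+\mathrm i\omega)$ and $k=0$. The overlap $k_0\rho$ is hypergeometric, so its moment generating function is at most that of the corresponding binomial. With $t=(T+2)b^2/k_0$,
\[
1+\chi^2\le\E e^{tk_0\rho}\le\exp\big(k_0^2e^t/(p-2)\big).
\]
For $t\le\frac16\log p$ and $p\ge p_0$, this is at most $5/4$. Hence $T+2\ge ck_0\eps^{-1}\log p$.

\medskip{\bf Part (c).} Let $g$ have independent uniform entries $\pm(p-2)^{-1/2}$ on $\{3,\dots,p\}$, and zero elsewhere. Put $\beta=b/\sqrt\ell$, which is small because $\eps\le c_1\ell$. Take one latent series, with
\begin{equation}\label{eq:alt}
A^*=-I-(a-1)vv^T,\qquad B^*=bv+\beta g,\qquad C^*=0,\qquad D^*=-1 .
\end{equation}
The leverage is at most $\ell$, and $A_{\min}=3\eps$. By \eqref{eq:cancel}, Lemma~\ref{lem:gauss}(ii) applies with $|h|\le b\beta/(1+\omega^2)$ and $k=\beta^2/(1+\omega^2)$. It gives
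\[
1+\chi^2\le\E\exp\Big(C(T+2)\eps^2\big(|\rho|/\ell+\rho^2/\ell^2\big)\Big).
\]
Since $\sqrt p\,\rho$ is sub-Gaussian with an absolute constant, this is at most $5/4$ when $(T+2)\eps^2\le c\min\{\ell\sqrt p,\ell^2p\}$.

\medskip{\bf Part (d).} In \eqref{eq:alt}, take $\beta=0$, $b=1/2$ and $a=\sqrt5/2$, and let $v$ equal $s^{-1/2}$ on $s$ coordinates. The leverage is $1/s\le\ell$. By \eqref{eq:cancel}, $x$ has law exactly $P_0$, while $\|A^*+I\|_\infty=(a-1)/s>0.1/s$. \qed

\section{Proof of Proposition~\ref{prop:JS}}

{\bf Part (i).} For $g\in\{\pm p^{-1/2}\}^p$, take $A^*=-I$, $B^*=g/2$, $C^*=0$ and $D^*=-1$. The Lyapunov equation gives $R^*=g^T/8$, $Q^*=I/2+gg^T/16$ and $L^*=gg^T/9$. Thus $\mu=1$ and $\theta=1-O(1/p)$. None of the tuning parameters of \cite{JS} depends on $g$.

By Girsanov's formula, the law of $(x,u)$ has divergence at most $T/16$ from the law with $B^*=0$. Choose $e^{cp}$ vectors $g$ whose pairwise inner products are at most $1/2$ in magnitude. Any two satisfy $\|gg^T-g'g'^T\|_2\ge\sqrt3/2>2/3$, so an estimate with relative error $1/3$ identifies $g$. Fano's inequality gives $T\ge cp$.

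\medskip{\bf Part (ii).} We modify the systems \eqref{eq:alt}, at a horizon where their mixture is within total variation distance $1/4$ of $P_0$.

\emph{Zero start.} Map the stationary path to $x(t)-e^{-t}x(0)$. Under $P_0$, the result is the process started at zero. Under \eqref{eq:alt}, it is the process started at zero with the independent extra drift $e^{-t}(B^*u(0)+(A^*+I)x(0))$. The expected squared $L^2$ norm of this drift is at most $C\beta^2$. By the Cameron--Martin formula and Pinsker's inequality, removing it costs at most $C\beta\le1/16$ in total variation.

\emph{Incoherence.} For \eqref{eq:alt}, we have $R^{*T}=\frac b{2(1+a)}v+\frac\beta4g$. On the span of $v$ and $g$, the matrix $Q^*$ has diagonal entries $\frac12$ and $\frac12+\frac{\beta^2}4$, and off-diagonal entry $O(b\beta)$. On the orthogonal complement it is $I/2$. Hence $L^*$ is a positive multiple of $fz^T$, where $f$ and $z$ are unit vectors in this span with $|f^Tv|,|z^Tv|\le C\sqrt\ell$.

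Since $p$ is even, there is a vector $g'\perp g$ of the same form as $g$. Since $\ell$ is small, there are unit vectors $f'\perp f$ and $z'\perp z$ in the span of $v,g,g'$ with $f'^Tv=f^Tv$ and $z'^Tv=-z^Tv$. Then $fz^T+f'z'^T$ vanishes on $\{1,2\}^2$, and its other entries are at most $C\sqrt{\ell/p}$ in magnitude. The spans of $f,f'$ and of $z,z'$ have leverage at most $C\ell$.

Add a second latent series $du_2=(-u_2+y^Tx)\,dt+dw_{p+2}$, with loading $tf'$ on $x$. At $t=0$, the linear map $y\mapsto\E[xu_2]$ is invertible. Indeed, its symmetric part is the integral of the spectral density of $x$ against $(1+\omega^2)^{-1}$, which is positive definite. Choose a small $y$ for which $(Q^*)^{-1}\E[xu_2]$ is a positive multiple of $z'$.

Now let $t\downarrow0$. Then $L^*=f(\sigma z+o(1))^T+tf'(\sigma'z'+o(1))^T$ with $\sigma,\sigma'>0$. So $L^*$ has rank two, and the product $U^*V^{*T}$ of its singular vector matrices tends to $fz^T+f'z'^T$. For small $t$, the three incoherence inequalities therefore hold with $\mu r/p\le C\ell$. For the null system, use two latent series without feedback, with loadings $tg$ and $tg'$ for one fixed orthogonal pair. Its $L^*$ is proportional to $gg^T+g'g'^T$, which satisfies the same inequalities.

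In all these systems, the rows of $A^*$ have at most two nonzero entries, and $\|Q^*-I/2\|_\infty\le C\beta^2$ for small $t$. Hence $\theta\ge1/2$. By Girsanov's formula, the change in the law of $x$ on $[0,T]$ tends to zero with $t$. The null and the mixture thus remain at total variation distance less than $1/2$, and the bound of Theorem~\ref{thm:lower}(c) follows. \qed

\begin{thebibliography}{99}\small

\bibitem{BLM} S.~Basu, X.~Li, and G.~Michailidis. Low rank and structured modeling of high-dimensional vector autoregressions. \emph{IEEE Trans. Signal Processing}, 2019. arXiv:1812.03568.

\bibitem{BM} S.~Basu and G.~Michailidis. Regularized estimation in sparse high-dimensional time series models. \emph{Annals of Statistics}, 43, 2015.

\bibitem{BI} J.~Bento and M.~Ibrahimi. Support recovery for the drift coefficient of high-dimensional diffusions. arXiv:1308.4077, 2013.

\bibitem{BIM} J.~Bento, M.~Ibrahimi, and A.~Montanari. Learning networks of stochastic differential equations. In \emph{NIPS}, 2010.

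\bibitem{CG} T.~T. Cai and Z.~Guo. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. \emph{Annals of Statistics}, 45, 2017.

\bibitem{CPW} V.~Chandrasekaran, P.~A. Parrilo, and A.~S. Willsky. Latent variable graphical model selection via convex optimization. \emph{Annals of Statistics}, 40, 2012.

\bibitem{CSPW} V.~Chandrasekaran, S.~Sanghavi, P.~A. Parrilo, and A.~S. Willsky. Rank-sparsity incoherence for matrix decomposition. \emph{SIAM J. Optimization}, 21, 2011.

\bibitem{DW} J.-M. Dufour and E.~Wang. Simple robust two-stage estimation and inference for generalized impulse responses and multi-horizon causality. arXiv:2409.10820, 2024.

\bibitem{Gei} P.~Geiger, K.~Zhang, M.~Gong, D.~Janzing, and B.~Sch\"olkopf. Causal inference by identification of vector autoregressive processes with hidden components. In \emph{ICML}, 2015.

\bibitem{HLL} F.~Han, H.~Lu, and H.~Liu. A direct estimation of high dimensional stationary vector autoregressions. \emph{JMLR}, 16, 2015.

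\bibitem{JS} A.~Jalali and S.~Sanghavi. Learning the dependence graph of time series with latent factors. In \emph{ICML}, 2012. References here are to arXiv:1106.1887.

\bibitem{LW} P.-L. Loh and M.~J. Wainwright. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity (with supplement). \emph{Annals of Statistics}, 40, 2012.

\bibitem{MTJ} L.~Mackey, A.~Talwalkar, and M.~I. Jordan. Distributed matrix completion and robust factorization. \emph{JMLR}, 16, 2015.

\bibitem{Net} P.~Netrapalli, U.~N. Niranjan, S.~Sanghavi, A.~Anandkumar, and P.~Jain. Non-convex robust PCA. In \emph{NIPS}, 2014.

\bibitem{Pal} M.~Palaisti. Low-rank and sparse drift estimation for high-dimensional L\'evy-driven Ornstein--Uhlenbeck processes. arXiv:2603.12058, 2026.

\bibitem{RSZZ} Z.~Ren, T.~Sun, C.-H. Zhang, and H.~H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Annals of Statistics}, 43, 2015.

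\bibitem{RV} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability}, 18, 2013.

\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{VLV} M.~Vu, A.~Y. Lokhov, and M.~Vuffray. Symmetric linear dynamical systems are learnable from few observations. arXiv:2512.05337, 2025.

\bibitem{Wah} B.~Wahlberg. System identification using Laguerre models. \emph{IEEE Trans. Automatic Control}, 36, 1991.

\bibitem{ZZ} C.-H. Zhang and S.~S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. Royal Statistical Society B}, 76, 2014.

\bibitem{ZS} M.~Zorzi and R.~Sepulchre. AR identification of latent-variable graphical models. \emph{IEEE Trans. Automatic Control}, 61, 2016.

\end{thebibliography}

\end{document}
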